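# Detecting intersections of curved manifolds in data: The critical angle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the smallest angle at which a crossing of two $d$-dimensional manifolds of bounded curvature can be distinguished from a single such manifold, given $n$ uniform samples. This angle is $n^{-3/d}$ for $d=2,3$, it is $n^{-3/4}(\log n)^{-1/4}$ for $d=4$, and it is $n^{-4(d+2)/(d(d+4))}$ for $d\ge5$. The lower bound applies to all tests. For $d\ge4$ it is attained using graph Laplacians, which can detect a crossing even when the sample lies exactly on one admissible manifold.

## 1. Introduction

When data are modelled by a union of manifolds $\Omega=\bigcup_i\Omega_i\subset\mathbb R^N$, a basic question is whether one or several of them pass through a given point. The question becomes harder as the angle $\theta$ between the manifolds decreases.

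Andersson and Avelin [3] test for an intersection by applying the graph Laplacian to linear functions. For flat manifolds, their power bound asks for about $\theta^{-2}$ samples, up to logarithms. They remark that allowing curvature under the null hypothesis makes their test need more samples, without quantifying how many [3, Section 5].

In this paper we find the number of samples that the best possible test needs when curvature is allowed. For $2\le d\le6$ it is polynomially smaller than $\theta^{-2}$, and for surfaces it is $\theta^{-2/3}$. For $d\ge7$ it is polynomially larger, so no test extends the flat guarantee to curved manifolds.

### 1.1. Motivation

If the null hypothesis is a flat $d$-plane, then $d+2$ affinely independent points refute it at any angle. Curvature is what limits detection.

Write $h=n^{-1/d}$ for the typical spacing of the sample. Up to logarithms, the tangent planes of a manifold of bounded curvature can be estimated to accuracy $h$, and its position to accuracy $h^2$, and no better [2, 10]. One might therefore expect the critical angle to be $h$ or $h^2$.

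However, the closest pairs of sample points are only $h^2$ apart. Over this distance, a tangent plane with error $h$ predicts the manifold with error $h^3$. One such pair can thus expose a gap of size $h^3$ between two manifolds. We show that this is optimal for $d=2,3$, while for $d\ge4$ one gains by pooling many pairs.

### 1.2. Overview of results

Define
$$
\theta_n=\begin{cases}
n^{-3/d}, & d=2,3,\\
n^{-3/4}(\log n)^{-1/4}, & d=4,\\
n^{-\frac{4(d+2)}{d(d+4)}}, & d\ge5.
\end{cases}
$$
Our main results concern curved copies of a flat crossing.

- In Theorem 1 we show that no test has nontrivial power against all crossings of angle $c\theta_n$.
- In Theorem 2 we give a test that detects all crossings of angle at least $C\theta_n$.

Two further results complement these.

- Theorem 3 shows that $n^{-3/d}$ is, for every $d\ge2$, the angle at which the sample stops fitting on one manifold.
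- Theorem 4 treats manifolds whose angle is prescribed only along their intersection. For two surfaces meeting along a curve, the critical angle is then $n^{-3/5}$.

The tests are described in Section 5, and the proofs are in the appendices.

## 2. Earlier work

The graph Laplacian near singular points was analysed asymptotically in [6] and explicitly in [3]. Other detectors of singularities use local topology [13] or local comparison of measures [11]. For clustering and estimation of intersecting manifolds, see [1, 4, 7]. Fefferman, Mitter and Narayanan [9] test whether a distribution is close in mean square to a manifold of bounded reach. To our knowledge, the smallest detectable angle has not been determined before.

The methods closest to ours come from estimating the noise variance in regression with random design, since two nearby manifolds resemble one manifold with noise. The following ideas are due to that literature.

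- Dobriban, Mukherjee, Robins and Wang [8], and Aronow and Lopatto [5], correct the difference within a very close pair by a fit at the scale $h$.
- Tong and Wang [14] extrapolate squared differences to distance zero. This is combined with the previous idea in [8].
- The lower bounds in [12, 15] imitate noise by a rapidly oscillating function.
- The lower bound in [5] uses Poissonization and cardinal polynomials. Our Lemma A.1 is a variant of the interpolation estimate there.

These results concern noise of order one. For twice differentiable functions, the best rate they give for the variance is $\max\{n^{-1/2},n^{-8/(d+8)}\}$, which is polynomially larger than $\theta_n^2$. Our problem has no noise, so the randomness that hides the crossing must come from the manifold itself. The sampling density is also tied to the manifold through its surface measure. We deal with both points by a random construction on two scales.

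## 3. Basic mathematical objects and theory

### 3.1. Conditions on manifolds

As in [3], $\Omega\subset\mathbb R^N$ is a finite union of smooth compact $d$-dimensional manifolds whose pairwise intersections have lower dimension. The points $X_1,\dots,X_n$ are independent and uniform on $\Omega$. The point under examination is the origin, and $B_r$ is the open ball of radius $r$ around it.

We write $|A|$ for the $d$-dimensional measure of $A$, and $\mathbb D$ for the closed unit ball of $\mathbb R^d$. Fix $2\le d<N$, $L>0$, $V\ge3|\mathbb D|$ and $\alpha\in(0,1/3)$. We always assume $|\Omega|\le V$. Constants $c,C>0$ depend only on these parameters, and all statements are for $n$ sufficiently large in terms of them.

**Definition 3.1.** A *sheet* is a set $S=\{u+g(u):u\in T\}$, where $T$ is a $d$-dimensional linear subspace and $g:T\to T^\perp$ is smooth with
$$g(0)=0,\qquad \|Dg\|\le 1/10,\qquad \|D^2g\|\le L.$$

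Sheets satisfy the two regularity inequalities of [3, Definition 3.1], with a constant of order $L+L^2$. Conversely, after rescaling, any smooth manifold agrees with a sheet near an interior point. The subspace $T$ is not known to the test.

### 3.2. Types of intersections

The angle between two $d$-dimensional subspaces is their largest principal angle:
$$\sin\angle(T,T')=\max\{\operatorname{dist}(v,T'):v\in T,\ |v|=1\}.$$
It is symmetric in $T$ and $T'$.

**Definition 3.2.** Two sheets form a *crossing of angle* $\theta>0$ if $S_i=\Phi(\Pi_i)$ for $i=1,2$, where $\Pi_1,\Pi_2$ are subspaces at angle $\theta$, and $\Phi$ is a bijection of $\mathbb R^N$ fixing $0$ such that $\Phi$ and $\Phi^{-1}$ are $2$-Lipschitz.

Taking $\Phi$ to be the identity gives the flat alternative of [3]. We consider the following hypotheses.

- $H_0$: $\Omega\cap B_1=S\cap B_1$ for a sheet $S$.
- $H_1(\theta)$: $\Omega\cap B_1=(S_1\cup S_2)\cap B_1$ for a crossing of angle at least $\theta$.
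- $H_1^k(\theta)$, for $0\le k<d$: $\Omega\cap B_1=(S_1\cup S_2)\cap B_1$ for two sheets, and the orthogonal projection of
$$\Sigma=\{x\in S_1\cap S_2\cap B_{1/4}:\angle(T_xS_1,T_xS_2)\ge\theta\}$$
to some $k$-dimensional subspace contains a ball of radius $1/8$. For $k=0$ this means $\Sigma\neq\emptyset$.

A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ for every $\Omega$ satisfying $H_0$.

## 4. Main results

### 4.1. Curved crossings

**Theorem 1 (Lower bound).** *There is $c>0$ such that every test of level $\alpha$ has power at most $2\alpha$ against some $\Omega$ satisfying $H_1(c\theta_n)$.*

**Theorem 2 (Upper bound).** *There are $C>0$ and a test of level $\alpha$ with power at least $1-\alpha$ against every $\Omega$ satisfying $H_1(C\theta_n)$.*

The crossings used in Theorem 1 are graphs of two functions that differ by a linear function, and they meet transversally within a $(d+1)$-dimensional subspace.

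**Remark 4.1.** The sample size that is necessary and sufficient at a small angle $\theta$ has the following order.

| $d$ | $2,\ 3$ | $4$ | $\ge5$ |
|---|---|---|---|
| $n$ | $\theta^{-d/3}$ | $\theta^{-4/3}(\log(1/\theta))^{-1/3}$ | $\theta^{-d(d+4)/(4d+8)}$ |

The exponent is $15/8<2$ for $d=6$ and $77/36>2$ for $d=7$.

### 4.2. Fitting one manifold to the sample

**Theorem 3.** *There are $c,C>0$ such that the following hold.*

1. *Under $H_1(Cn^{-3/d})$, with probability at least $1-\alpha$, no sheet contains all the sample points in $B_1$.*
2. *Suppose $\Omega$ agrees in $B_1$ with the union of two subspaces at angle at most $cn^{-3/d}$. Then, with probability at least $1-\alpha$, some sheet contains all the sample points in $B_1$.*

For $d\ge4$ we have $\theta_n=o(n^{-3/d})$. A flat crossing with $C\theta_n\le\theta\le cn^{-3/d}$ is therefore detectable, although its sample usually lies on a manifold allowed by $H_0$.

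### 4.3. Angle prescribed only on the intersection

Under $H_1^k(\theta)$ the sheets may bend back towards each other within distance of order $\theta$ from their intersection. This makes them harder to detect.

**Theorem 4.** *There is a test of level $0$ with power at least $1-\alpha$ against every $\Omega$ satisfying $H_1^k(Cn^{-3/(3d-k)})$. If $d\in\{2,3\}$, every test of level $\alpha$ has power at most $2\alpha$ against some $\Omega$ satisfying $H_1^k(cn^{-3/(3d-k)})$.*

## 5. Hypothesis tests for intersections of curved manifolds

Sample points outside $B_1$ are ignored in all maxima, constraints and sums in this section.

### 5.1. The regularity constant of the sample

Let
$$\widehat L=\max_i\ \min_T\ \max_{j\ne i}\ \frac{2\operatorname{dist}(X_j-X_i,T)}{|X_j-X_i|^2},$$
where $T$ ranges over the $d$-dimensional subspaces. If the points lie on a sheet, then $\widehat L\le L$ by Taylor's formula. Rejecting when $\widehat L>L$ is thus a test of level $0$.

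**Proposition 5.1.** *There is $K\ge1$ with the following property. Suppose $\Omega\cap B_1=(S_1\cup S_2)\cap B_1$ for two sheets. For $0<\delta\le1/4$, put*
$$A_\delta=\{y\in S_2\cap B_{1/2}:\ K(h+\delta)\delta\le\operatorname{dist}(y,S_1)\le\delta/2\}.$$
*If $n|A_\delta|\min\{1,n\delta^d\}\ge K$ for some $\delta$, then $\mathbb P(\widehat L>L)\ge1-\alpha$.*

**Corollary 5.2.** *There is $C_1$ such that $\mathbb P(\widehat L>L)\ge1-\alpha$ under $H_1(C_1h^3)$.*

This gives Theorem 3(1), and Theorem 2 for $d=2,3$.

### 5.2. A graph Laplacian statistic

Let $d\ge4$. Take three disjoint parts of the sample, each of size $m=\lfloor n/3\rfloor$.

1. Choose a $d$-dimensional subspace $\widehat T$ with $\operatorname{dist}(X_i,\widehat T)\le|X_i|/8$ on the first part. Write $x=(u,y)$ and $X_i=(U_i,Y_i)$ in $\widehat T\times\widehat T^\perp$.
2. Choose a smooth $\hat g:\widehat T\to\widehat T^\perp$ with $\|D\hat g\|\le1$, $\|D^2\hat g\|\le2L$, and $|\hat g(U_i)-Y_i|\le h^2$ on the second part. Put $f(x)=y-\hat g(u)$.
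3. With $b(u)=(1/4-|u|)_+$, compute on the third part
$$\mathcal E_t=\frac{(\pi t)^{-d/2}}{m(m-1)}\sum_{i\ne j}b(U_i)b(U_j)\,e^{-|U_i-U_j|^2/t}\,|f(X_i)-f(X_j)|^2 .$$

Up to normalization, $\mathcal E_t$ is the quadratic form of a Gaussian graph Laplacian, evaluated at the residual $f$.

For $d\ge5$ let $\mathcal T=\{\theta_n\}$. For $d=4$ let $\mathcal T$ be the set of powers of two in $[n^{-9/10},n^{-4/5}]$. Our statistic is
$$\mathcal E=\frac1{\#\mathcal T}\sum_{t\in\mathcal T}(2\mathcal E_t-\mathcal E_{2t}).$$
Any measurable choices may be made in steps 1 and 2. If either choice is impossible, we set $\mathcal E=0$.

**Proposition 5.3.** *There are $C_2,C_3$ such that $\mathbb P(\mathcal E>C_2\theta_n^2)$ is at most $\alpha$ under $H_0$, and at least $1-\alpha$ for a crossing of any angle $\theta\in[C_3\theta_n,C_1h^3]$.*

Theorem 2 for $d\ge4$ follows by rejecting when $\widehat L>L$ or $\mathcal E>C_2\theta_n^2$.

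## 6. Final remarks

The lower bounds remain valid when independent noise is added to the sample, since a test could add the noise itself. The upper bounds are for noiseless data with known $d$, $L$ and $V$, and we have not optimized their constants.

Three cases remain open here: curves ($d=1$), the sharp angle for $H_1^k$ when $d\ge4$, and manifolds with bounds on higher derivatives.

## References

[1] E. Aamari and C. Berenfeld, *A theory of stratification learning*, arXiv:2405.20066.

[2] E. Aamari and C. Levrard, *Nonasymptotic rates for manifold, tangent space and curvature estimation*, Ann. Statist. 47 (2019).

[3] M. Andersson and B. Avelin, *Exploring singularities in data with the graph Laplacian: An explicit approach*, arXiv:2301.00201.

[4] E. Arias-Castro, G. Lerman and T. Zhang, *Spectral clustering based on local PCA*, J. Mach. Learn. Res. 18 (2017).

[5] P. M. Aronow and P. Lopatto, *Nearly-minimax variance estimation under rough random design*, arXiv:2607.13170.

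[6] M. Belkin, Q. Que, Y. Wang and X. Zhou, *Toward understanding complex spaces: graph Laplacians on manifolds with singularities and boundaries*, COLT 2012.

[7] H. Chen and C. Li, *Minimax rates and improved spectral convergence for multi-manifold clustering*, arXiv:2610.15892.

[8] E. Dobriban, R. Mukherjee, J. M. Robins and Z. Wang, *Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach*, arXiv:2609.08783.

[9] C. Fefferman, S. Mitter and H. Narayanan, *Testing the manifold hypothesis*, J. Amer. Math. Soc. 29 (2016).

[10] A. K. H. Kim and H. H. Zhou, *Tight minimax rates for manifold estimation under Hausdorff loss*, Electron. J. Stat. 9 (2015).

[11] U. Lim, H. Oberhauser and V. Nanda, *HADES: Fast singularity detection with local measure comparison*, arXiv:2311.04171.

[12] Y. Shen, C. Gao, D. Witten and F. Han, *Optimal estimation of variance in nonparametric regression with random design*, Ann. Statist. 48 (2020).

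[13] B. J. Stolz, J. Tanner, H. A. Harrington and V. Nanda, *Geometric anomaly detection in data*, Proc. Natl. Acad. Sci. USA 117 (2020).

[14] T. Tong and Y. Wang, *Estimating residual variance in nonparametric regression using least squares*, Biometrika 92 (2005).

[15] L. Wang, L. D. Brown, T. T. Cai and M. Levine, *Effect of mean on variance function estimation in nonparametric regression*, Ann. Statist. 36 (2008).

## Appendix A. Preliminaries

### A.1. Bounds on sheets and crossings

For a sheet $S$, points $x,y\in S$ and $v\in T_xS$, Taylor's formula gives
$$\operatorname{dist}(y-x,T_xS)\le\tfrac L2|y-x|^2,\qquad \operatorname{dist}(x+v,S)\le\tfrac L2|v|^2.\tag{A.1}$$
Also $cr^d\le|S\cap B_r(x)|\le Cr^d$. In particular, the sampling density $p=1/|\Omega|$ lies in $[c,C]$ under all our hypotheses.

If $\angle(\Pi_1,\Pi_2)=\theta$, the singular value decomposition gives a unit vector $v_0\in\Pi_2$ such that
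$$|\langle v,v_0\rangle|\sin\theta\le\operatorname{dist}(v,\Pi_1)\le|v|\sin\theta\qquad(v\in\Pi_2).\tag{A.2}$$
For a crossing of angle $\theta$ it follows that
$$\operatorname{dist}(y,S_1)\le4\theta|y|\quad(y\in S_2),\qquad
\big|\{y\in S_2\cap B_r:\operatorname{dist}(y,S_1)\ge r\theta/13\}\big|\ge cr^d.\tag{A.3}$$
For the second bound, apply $\Phi$ to $\{v\in\Pi_2:|v|<r/2,\ \langle v,v_0\rangle\ge r/4\}$ and use $\sin\theta\ge2\theta/\pi$.

### A.2. Interpolation at random points

Let $I=(-1/2,1/2)^d$. The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is submultiplicative.

Given distinct $w_1,\dots,w_j\in I$, let $P_i$ be a polynomial of least norm among those of degree less than $j$ with $P_i(w_l)=\mathbf 1_{\{i=l\}}$. Call its norm $\Lambda_i$. Monomials are $1$-Lipschitz on $I$ for the maximum norm, so
$$\Lambda_i\ge|w_i-w_l|_\infty^{-1}\qquad(l\neq i).\tag{A.4}$$

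**Lemma A.1.** *For $j\ge2$, $w_1\in I$ and $s>0$, the set of $(w_2,\dots,w_j)\in I^{j-1}$ with $\Lambda_1\ge s$ has Lebesgue measure at most $C^j(j-1)!\,s^{-d}$, where $C=C(d)$.*

*Proof.* Put $z_l=w_l-w_1$ and $r_l=|z_l|$. At the cost of a factor $(j-1)!$, assume $r_2\le\dots\le r_j$. The affine function $1-\langle w-w_1,z_l\rangle/r_l^2$ equals $1$ at $w_1$, vanishes at $w_l$, and has norm at most $C/r_l$. This settles $j=2$.

For $j\ge3$ we multiply these functions. Let $\vartheta$ be the angle between the lines spanned by $z_2$ and $z_3$. The first two factors may be replaced by $1-\langle w-w_1,v\rangle$, where $\langle v,z_2\rangle=\langle v,z_3\rangle=1$ and $|v|\le2/(r_2\sin\vartheta)$. Hence
$$\Lambda_1\le \frac{C^j\Theta}{r_2},\qquad \Theta=\min\Big\{\frac1{r_3},\frac1{\sin\vartheta}\Big\}\prod_{l\ge4}\frac1{r_l}.$$
Integrating $r_2^{d-1}dr_2$ over $r_2\le C^j\Theta/s$ leaves at most $C^j\Theta^ds^{-d}$, with a larger $C$. The integral over the direction of $z_2$ is controlled by
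$$\int_0^{\pi/2}\min\{r_3^{-1},\vartheta^{-1}\}^d\,\vartheta^{d-2}\,d\vartheta\le C/r_3 .$$
Since $d\ge2$, we have $r^{-d}\int_{|z|\le r}|z|^{-1}dz=C/r$. Using this to integrate $z_3,z_4,\dots$ in turn costs one constant factor per point. ∎

### A.3. Hellinger distance and Poisson processes

For finite measures put $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $H$ is a metric. Its square is jointly convex, does not increase under measurable maps, and is at most the sum of the two masses. For probability measures, $H^2$ is subadditive over products, and $H^2/2\le\mathrm{TV}\le H$.

A Poisson process whose intensity $\nu$ has mass $M$, listed in random order, has law $e^{-M}\sum_{j\ge0}\nu^{\otimes j}/j!$. For random $\nu$, we write $\mathsf P(\nu)$ for the expectation of this law.

We also use that, for a bounded random variable $Y$ and a constant $y_0$,
$$0\le\sqrt{\mathbb EY^4}-\mathbb EY^2\le8\sqrt{\mathbb E(Y-y_0)^4}.\tag{A.5}$$
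To see this, write $Y=\bar y+e$ with $\mathbb Ee=0$. Then
$$\|Y^2\|_2\le\|\bar y^2+2\bar ye\|_2+\|e\|_4^2\le\bar y^2+2\mathbb Ee^2+\|e\|_4^2\le\mathbb EY^2+2\|e\|_4^2,$$
and $\|e\|_4\le2\|Y-y_0\|_4$.

## Appendix B. Proof of Theorem 1

We may assume $N=d+1$. In this appendix $C$ depends only on $d$ and $L$, while $C_\tau$ may also depend on a small number $\tau>0$. Define $\lambda$ and $\ell$ by
$$\lambda=2n/|\mathbb D|,\qquad\lambda\ell^d=\tau,$$
and let $0<\rho\le\ell/4$.

### B.1. Construction of the random manifolds

Fix a smooth $\psi:\mathbb R^d\to[0,1]$, supported in $(-1,1)^d$ and equal to $1$ on $[-3/4,3/4]^d$. Fix a smooth $\chi\ge0$, supported in $(-1,1)$, with $\int\chi^4=1$.

*The coarse scale.* For $a\in\mathbb Z^d$, the *cell* $Q_a$ is $\ell(a+(-1,1)^d)$, and its *core* is $\ell(a+[-3/4,3/4]^d)$. The map $w_a(u)=(u/\ell-a)/2$ sends $Q_a$ onto $I$. Put
$$G(u)=c_1\ell^2\sum_{a\ne0}\psi(u/\ell-a)\sum_{\gamma\in\mathbb N_0^d}\xi_{a,\gamma}\,w_a(u)^\gamma,$$
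where the $\xi_{a,\gamma}$ are independent with density $\chi^4$. Then $G$ is smooth, $G(0)=0$ and $|\nabla G|\le C\ell$. We fix $c_1=c_1(d,L)>0$ so that always $\|D^2G\|\le L/2$.

*The fine scale.* Let the $\zeta_z$ be uniform on $[0,2]$, independent of each other and of $\xi$. Put
$$\varphi(u)=\sum_{z\in\mathbb Z^d,\ |\rho z|\le2}\zeta_z\,\psi(u/\rho-z).$$
Then $\|D^i\varphi\|\le C\rho^{-i}$ for $i=1,2$. Near any $u\in\mathbb D$, one of the cutoffs is identically $1$. Consequently $\varphi(u)$ is uniform modulo $2$ and, modulo $2$, independent of $\nabla\varphi(u)$.

Fix a smooth $1$-periodic function $F_1$, equal to $-1$ near $0$ and to $1$ near $1/2$. Define a $2$-periodic function by
$$F_0(s)=F_1(s)+1\ \text{ on }[0,1],\qquad F_0(s)=F_1(s+1/2)-1\ \text{ on }[1,2].$$
It vanishes near the integers, so it is smooth. If $s$ is uniform modulo $2$ and $R$ is an independent fair sign, then
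$$(F_0(s),F_0'(s))\quad\text{and}\quad(F_1(s)+R,F_1'(s))\quad\text{have the same law.}\tag{B.1}$$

*The manifolds.* Let $\Delta:\mathbb R^d\to\mathbb R$ be smooth with zero set $\{u_1=0\}$. Suppose that $|\Delta|\le\rho^2\omega$ and $|\nabla\Delta|\le\rho\,\omega$ on $\mathbb D$, for a continuous function $0<\omega\le1$. Set
$$g_0=G+\Delta F_0(\varphi),\qquad g_\pm=G+\Delta\,(F_1(\varphi)\pm1).$$
Let $\Omega^0$ be the graph of $g_0$ over $\mathbb D$, and $\Omega^1$ the union of the graphs of $g_+$ and $g_-$ over $\mathbb D$. Let $\mathbb P_i$ be the law of $n$ uniform samples from $\Omega^i$, averaged over $\xi$ and $\zeta$.

**Proposition B.1.** *Put $\beta=\rho^2\omega/\ell^2$ and*
$$\Psi=\beta^d\ \ (d=2,3),\qquad\Psi=\beta^4\log(e/\beta)\ \ (d=4),\qquad\Psi=\beta^4(\rho/\ell)^{d-4}\ \ (d\ge5).$$
*If $\tau$ is small enough in terms of $d$ and $L$, then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le C\Big(\tau+e^{-n/4}+\lambda^2\rho^{d+2}\ell^2+\ell^{-d}\int_{\mathbb D}\Psi\Big).\tag{B.2}$$

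### B.2. Proof of Proposition B.1

**Step 1: Averaging the fine scale.** We treat both cases at once by writing $W=\Delta\,(F(\varphi)+R)$. For $\Omega^0$ take $F=F_0$ and $R=0$. For $\Omega^1$ take $F=F_1$ and let $R$ be an independent fair sign. On $\mathbb D$ we have $|W|\le C\rho^2\omega$ and $|\nabla W|\le C\rho\,\omega$.

With $J(v)=\sqrt{1+|v|^2}$, define a random measure $\mu$ by
$$\int\phi\,d\mu=\lambda\int_{\mathbb D}\mathbb E_R\big[\phi(u,G(u)+W(u))\,J(\nabla G(u)+\nabla W(u))\big]\,du .$$
It is a multiple of the surface measure on $\Omega^i$, with mass at least $2n$. A Poisson process with this intensity has at least $n$ points, except with probability at most $e^{-n/4}$. Its first $n$ points are then a uniform sample. So it suffices to compare the two laws $\mathsf P(\mu)$.

By (B.1), the law of $(W(u),\nabla W(u))$ is the same in both cases for each $u\in\mathbb D$. Hence $\mu_0=\mathbb E[\mu\mid\xi]$ is the same in both cases. It remains to bound $H^2(\mathsf P(\mu),\mathsf P(\mu_0))$ by the right side of (B.2).

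**Step 2: Reduction to one cell.** Give the cells colours $1,\dots,2^d$ according to $a$ modulo $2$. Cells of one colour are disjoint. Assign each $\zeta_z$ to a cell $Q_a$ with $|\rho z/\ell-a|_\infty\le1/2$, and give it the colour of that cell. As $\rho\le\ell/4$, this variable affects $\varphi$ only in the core of $Q_a$.

Let $\mu_q$ be the conditional expectation of $\mu$ given $\xi$ and the $\zeta_z$ of colour at most $q$. Since $\mu_{2^d}=\mu$, the triangle inequality reduces the problem to comparing $\mathsf P(\mu_q)$ with $\mathsf P(\mu_{q-1})$.

By convexity, we may fix all $\zeta_z$ of colour less than $q$ and all $\xi_a$ of colour other than $q$. The two intensities are then equal and deterministic outside the cells of colour $q$. Over each such cell they depend only on that cell's own variables. Both laws are now products, so we may add the squared Hellinger distances over these cells.

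The cell $Q_0$ contributes at most $C\tau$, since both processes are empty over it with probability at least $1-C\tau$.

Fix a cell $Q=Q_a$ of colour $q$ with $a\ne0$. From now on $\xi$ and $\zeta$ denote its own variables. Let $\nu$ and $\bar\nu=\mathbb E_\zeta\nu$ be the restrictions of $\mu_q$ and $\mu_{q-1}$ to $Q\times\mathbb R$. At most $C\ell^{-d}$ cells meet $\mathbb D$, so it suffices to prove
$$H^2(\mathsf P(\nu),\mathsf P(\bar\nu))\le C\lambda^2\ell^{d+2}\rho^{d+2}+C\ell^{-d}\int_{Q\cap\mathbb D}\Psi.\tag{B.3}$$

**Step 3: The total mass.** Let $M(\xi,\zeta)$ and $\bar M(\xi)$ be the masses of $\nu$ and $\bar\nu$. Both are at most $C\tau$. Replace $e^{-M}$ by $e^{-\bar M}$ in the formula for $\mathsf P(\nu)$. By convexity, the squared Hellinger distance between the old and new measures is at most
$$\mathbb E\big[e^M(e^{-M/2}-e^{-\bar M/2})^2\big]\le C\,\mathbb E(M-\bar M)^2 .$$
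The mass $M$ is $\lambda$ times the integral over $Q\cap\mathbb D$ of a function within $C\ell\rho$ of $J(\nabla G)$. Given $\xi$, the values of this function at points with $|u-u'|_\infty\ge2\rho$ are independent. Therefore
$$\mathbb E(M-\bar M)^2\le C\lambda^2\ell^d\rho^d(\ell\rho)^2,$$
which is the first term in (B.3). We are left with
$$\sum_j\frac1{j!}H^2\big(\mathbb E[e^{-\bar M}\nu^{\otimes j}],\ \mathbb E[e^{-\bar M}\bar\nu^{\otimes j}]\big).\tag{B.4}$$

**Step 4: Fixing the base points.** Disintegrate both measures in (B.4) with respect to $\lambda^jdu_1\cdots du_j$, and fix distinct points $u_1,\dots,u_j\in Q\cap\mathbb D$. Call $(y_i,y_i')=(W(u_i),\nabla W(u_i))$ the *mark* of point $i$. Given the marks, the measure on the $j$ heights is the image of
$$e^{-\bar M(\xi)}\prod_iJ(\nabla G_\xi(u_i)+y_i')\ \mathbb P(d\xi)\quad\text{under}\quad\xi\mapsto(G_\xi(u_i)+y_i)_{i\le j}.\tag{B.5}$$
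The two cases differ only in the joint law of the marks, which does not involve $\xi$. In both cases, each point has its own copy of $R$ and of the fine variables of colour greater than $q$. For $\nu^{\otimes j}$ the points share $\zeta$, whereas for $\bar\nu^{\otimes j}$ they have independent copies of it.

Call $i$ *crowded* if $u_i$ lies in the core and $|u_i-u_l|_\infty<2\rho$ for some $l\ne i$. Each single mark has the same law in both cases. In both, the marks of uncrowded points are independent of each other and of the crowded marks.

By convexity we may therefore fix the uncrowded marks. We also fix the coefficients $\xi_\gamma$ with $|\gamma|\ge j$. The remaining coefficients form a finite vector, still called $\xi$, with density $\pi(\xi)=\prod_\gamma\chi(\xi_\gamma)^4$.

**Step 5: Absorbing the crowded marks into the coarse scale.** Let $P_i$ and $\Lambda_i$ be as in Section A.2 for the points $w_a(u_i)$. By (A.4), $\Lambda_i\ge\ell/\rho$ for crowded $i$. Identifying polynomials with their coefficient vectors, put
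$$\eta=\sum_{i\text{ crowded}}\frac{y_i}{c_1\ell^2}P_i,\qquad Z=\sum_{i\text{ crowded}}\beta(u_i)\Lambda_i .$$
Then $|\eta|_1\le CZ$ and $\sum_{i\text{ crowded}}|y_i'|\le CZ$.

The cutoff of $Q$ equals $1$ on the core. Hence adding $\eta$ to $\xi$ raises $G_\xi(u_i)$ by $y_i$ at each crowded point, and leaves it unchanged at the other points. It follows that (B.5) is the image of $\pi_1(\xi)\,d\xi$ under a map that does not depend on the crowded marks. Here, for $0\le s\le1$,
$$\pi_s(\xi)=\pi(\xi-s\eta)\,e^{E_s(\xi)},\qquad
E_s(\xi)=-\bar M(\xi-s\eta)+\sum_i\log J\big(\nabla G_{\xi-s\eta}(u_i)+s_iy_i'\big),$$
with $s_i=s$ for crowded $i$ and $s_i=1$ otherwise.

The functions $J$ and $\log J$ have bounded first and second derivatives, and $G_\xi$ is affine in $\xi$. So, on the support of $\pi_s$,
$$E_s\le Cj,\qquad|\partial_sE_s|\le CjZ,\qquad|\partial_s^2E_s|\le CjZ^2 .$$
The product form of $\pi$ gives $\|\partial_\eta\pi^{1/4}\|_4\le C|\eta|_1$ and $\|\partial_\eta^i\pi^{1/2}\|_2\le C|\eta|_1^i$ for $i=1,2$. These constants do not depend on the number of coefficients. With norms taken in $d\xi$, we obtain
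$$\|\partial_s\pi_s^{1/4}\|_4\le C^jZ,\qquad\|\partial_s^2\pi_s^{1/2}\|_2\le C^jZ^2.\tag{B.6}$$

Let $\mathbb E'$ be the expectation under either law of the crowded marks. The function $\pi_0$ does not depend on these marks. By (A.5) and the first bound in (B.6),
$$\big\|\sqrt{\mathbb E'\pi_1}-\mathbb E'\sqrt{\pi_1}\big\|_2\le8\big(\mathbb E'\|\pi_1^{1/4}-\pi_0^{1/4}\|_4^4\big)^{1/2}\le C^jZ^2 .$$
By Taylor's formula and the second bound,
$$\big\|\mathbb E'\sqrt{\pi_1}-\sqrt{\pi_0}-\mathbb E'\,\partial_s\sqrt{\pi_s}\,|_{s=0}\big\|_2\le C^jZ^2 .$$
The derivative at $s=0$ is linear in the crowded marks, so its expectation is the same under both laws. The squared Hellinger distance between the two measures on the heights is thus at most $C^jZ^4$. Their masses are at most $C^j$, so this distance is at most
$$C^j\min\{1,Z\}^4\le C^j\sum_{i=1}^j\mathbf 1_{\{\Lambda_i\ge\ell/\rho\}}\min\{1,\beta(u_i)\Lambda_i\}^4,$$
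with a larger $C$ on the right. It is zero for $j\le1$.

**Step 6: Integration.** Split the range of $\Lambda_i$ dyadically and apply Lemma A.1. This bounds (B.4) by
$$\sum_{j\ge2}(C\tau)^j\ \ell^{-d}\int_{Q\cap\mathbb D}\ \sum_{s\in\{\ell/\rho,\,2\ell/\rho,\,4\ell/\rho,\dots\}}\min\{1,\beta(u)s\}^4s^{-d}\ du .$$
The inner sum is at most $C\Psi(u)$:

- For $d\le3$ it is dominated by the terms with $s$ near $1/\beta$.
- For $d=4$ the terms with $s\le1/\beta$ all equal $\beta^4$, and the remaining terms decrease geometrically.
- For $d\ge5$ it is dominated by its first term.

The sum over $j$ is at most $1$ for small $\tau$. This proves (B.3) and the proposition. ∎

### B.3. Choice of parameters

Take $\Delta(u)=c_2\rho^2u_1$ and $\omega=1$. The function $\varphi$ vanishes for $|u|\ge3$. So for small $c_2=c_2(d,L)$, the graphs of $g_0,g_+,g_-$ over $\mathbb R^d$ are sheets, and $|\Omega^i|\le V$. Thus $\Omega^0$ satisfies $H_0$.

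The shear
$$\Phi(u,y)=\big(u,\ y+\tfrac12(g_+(u)+g_-(u))\big)$$
maps the planes $y=\pm c_2\rho^2u_1$ to the graphs of $g_\pm$. It fixes $0$, and both it and its inverse are $2$-Lipschitz. Hence $\Omega^1$ satisfies $H_1(c_2\rho^2)$.

Fix $\tau$ so small that the first term of (B.2) is at most $\alpha^2/3$. Let $\rho^2=c_3\theta_n$ with $c_3\le1$. For large $n$ we have $h^4\le\theta_n\le h^3$, and so $\rho\le\ell/4$.

The third term of (B.2) is $O(h^{5-d/2})$ for $d\le4$. For $d\ge5$ it is $O(h^6/\theta_n)=O(h^2)$, because
$$\theta_n^{(d+4)/2}=h^{2d+4}\qquad(d\ge5).\tag{B.7}$$
In the three cases of Proposition B.1, the last term is at most $C_\tau$ times
$$n^3\rho^{2d},\qquad n^3\rho^8\log n,\qquad h^{-2d-4}\rho^{d+4},$$
respectively. By the definition of $\theta_n$, each of these is at most $c_3^2$.

Choosing $c_3$ small gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\alpha$ for large $n$. A test of level $\alpha$ then rejects with $\mathbb P_1$-probability at most $2\alpha$. Its power is therefore at most $2\alpha$ against some realization of $\Omega^1$. ∎

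## Appendix C. Proofs of Section 5

### C.1. Proof of Proposition 5.1

Call $(i,j)$ a *close pair* if $X_i\in S_1$, $X_j\in A_\delta$ and $|X_i-X_j|<\delta$. Let $Z$ be the number of close pairs. Points of $A_\delta$ are within $\delta/2$ of $S_1$, so $\mathbb EZ\ge cn^2|A_\delta|\delta^d$.

Only pairs that share an index are dependent, and so $\operatorname{Var}Z\le(1+Cn\delta^d)\,\mathbb EZ$. Chebyshev's inequality gives
$$\mathbb P(Z\le\mathbb EZ/2)\le C/K.$$

Let $r=Mh$, with $M\ge1$ to be chosen. For a close pair put $x=X_i$ and $y=X_j$, and let $e_1,\dots,e_d$ be an orthonormal basis of $T_xS_1$, chosen measurably in $x$. Call the pair *supported* if each of the sets $S_1\cap B_{r/(4\sqrt d)}(x+re_l)$ contains one of the other $n-2$ sample points, say $z_l$.

By (A.1), each of these sets has measure at least $cr^d$. The expected number of unsupported close pairs is therefore at most $de^{-cM^d}\,\mathbb EZ$. Choose $M$ large and then $K$ large. By Markov's inequality, a supported close pair exists with probability at least $1-\alpha$.

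Suppose such a pair exists and $\widehat L\le L$. Let $T$ be a minimizing subspace at $x$ in the definition of $\widehat L$. Let $v_l$ be the projection of $(z_l-x)/r$ to $T_xS_1$. Then $|v_l-e_l|\le1/(4\sqrt d)$, and (A.1) gives $\operatorname{dist}(v_l,T)\le4Lr$.

Every unit vector of $T_xS_1$ is a combination of the $v_l$ whose coefficient vector has length at most $4/3$. Thus $\sin\angle(T,T_xS_1)\le CMh$. Using (A.1) again,
$$\operatorname{dist}(y,S_1)\le\operatorname{dist}(y-x,T)+CMh\delta+\tfrac L2\delta^2\le L\delta^2+CMh\delta .$$
For large $K$ this contradicts $y\in A_\delta$. ∎

### C.2. Proof of Corollary 5.2

Let $\theta\ge C_1h^3$ be the angle of the crossing. For a small constant $r$, define $\delta>0$ by $K(h+\delta)\delta=r\theta/13$. Then $\delta\le\sqrt r$. If $r$ is small in terms of $K$, we have
$$4\theta r=52K(h+\delta)\delta\le\delta/2.$$
So (A.3) gives $|A_\delta|\ge c$.

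Moreover $\delta\ge c\min\{\theta/h,\sqrt\theta\}\ge cC_1h^2$ for large $n$. Hence
$$n|A_\delta|\min\{1,n\delta^d\}\ge c\min\{n,C_1^d\},$$
which exceeds $K$ when $C_1$ is large. ∎

### C.3. Proof of Proposition 5.3

We treat $H_0$ as the case of one sheet and $\theta=0$. Throughout, $\theta\le C_1h^3$.

**The coordinates.** Let $T_i$ be the subspace in the definition of $S_i$. By (A.3), $T_1$ is an admissible choice of $\widehat T$ for large $n$.

With probability $1-o(1)$, every point of $S_i\cap B_{3/4}$ is within $10^{-3}$ of the first part of the sample. Given a unit vector $e\in T_i$, apply this to the point of $S_i$ over $e/2$. For any admissible $\widehat T$ we get
$$\operatorname{dist}(e/2,\widehat T)\le0.051+0.504/8<1/8.$$
Every chord or tangent vector $v$ of $S_i$ therefore satisfies $\operatorname{dist}(v,\widehat T)\le0.35|v|$.

The projection $S_i\to\widehat T$ is then an injective local diffeomorphism with closed image, so it is onto. Hence $S_i$ is the graph of a smooth $g_i:\widehat T\to\widehat T^\perp$ with $\|Dg_i\|\le1/2$. From (A.1) we get $\|D^2g_i\|\le(5/4)^{3/2}L\le2L$.

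By (A.3), $|g_2-g_1|\le C\theta$ on $\{|u|\le1\}$, and $|g_2-g_1|\ge c\theta$ on a subset of $\{|u|\le1/8\}$ of measure at least $c$. In particular, $g_1$ is an admissible choice of $\hat g$. Over $\{|u|\le3/4\}$ both graphs lie in $B_1$.

**The residuals.** Put $f_i=g_i-\hat g$ and $\sigma(u)=\max_i\|Df_i(u)\|$. Then $\sigma\le2$, $\|D^2f_i\|\le4L$, and $|f_i(U_l)|\le2h^2$ on the second part of the sample.

Let $|u|\le1/4$ and $h\le r\le1/4$, and let $e_1,\dots,e_d$ be an orthonormal basis of $\widehat T$. Suppose that each ball of radius $r/(8\sqrt d)$ around $u,u+re_1,\dots,u+re_d$ contains some $U_l$ from the second part. Then Taylor's formula gives $\sigma(u)\le Cr$. Thus
$$\mathbb P(\sigma(u)>Cr)\le Ce^{-c(r/h)^d},$$
and so $\mathbb E\sigma(u)^4\le Ch^4$. With probability at least $1-\alpha/2$, the conclusions about the coordinates hold together with
$$\int_{|u|\le1/4}\sigma^4\le Ch^4.\tag{C.1}$$
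From now on we condition on such a realization of the first two parts.

**The kernel.** Let $k_t(z)=(\pi t)^{-d/2}e^{-|z|^2/t}$, and let $\kappa$ be the average of $2k_t-k_{2t}$ over $t\in\mathcal T$. Then $\int\kappa=1$, and $\kappa$ integrates all linear and quadratic forms to zero. Since $t\le\theta_n$ for $t\in\mathcal T$,
$$\int|\kappa|\,|z|^l\le C\theta_n^{l/2}\qquad(0\le l\le5).\tag{C.2}$$
We also have
$$\int\kappa^2=o(n^2),\qquad\int\kappa^2\,(h^4|z|^4+|z|^8)\le Cn^2\theta_n^4.\tag{C.3}$$
The first bound holds because $t^{-d/2}=o(n^2)$ uniformly on $\mathcal T$. For $d\ge5$, the second follows by scaling and (B.7).

For $d=4$, summing over powers of two gives $|\kappa(z)|\le C|z|^{-4}/\log n$. The second integral in (C.3) is then at most $C(h^4+\theta_n^2)/\log n$. This is at most $C/(n\log n)=Cn^2\theta_n^4$.

**The mean.** Let $q_i$ be the product of $p$, the cutoff $b$, and the area element of $g_i$. These functions are bounded and $C$-Lipschitz. They vanish for $|u|\ge1/4$ and are at least $c$ for $|u|\le1/8$. We have $\mathbb E\mathcal E=\int\kappa\,\Gamma$, where
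$$\Gamma(z)=\sum_{i,j}\int|f_j(u+z)-f_i(u)|^2\,q_i(u)\,q_j(u+z)\,du .$$
Write
$$f_j(u+z)-f_i(u)=(g_j-g_i)(u)+\delta_j,\qquad\delta_j=\int_0^1Df_j(u+sz)z\,ds,$$
and expand the square. There are three contributions.

1. The terms $|g_j-g_i|^2$ give $\Gamma(0)+O(\theta^2|z|)$. Here $\Gamma(0)=0$ under $H_0$, and $\Gamma(0)\ge c\theta^2$ for a crossing.

2. The cross terms give a linear form in $z$ plus $O(\theta|z|^2)$, since $\delta_j=Df_j(u)z+O(|z|^2)$.

3. The integrand defining $\delta_j$ has oscillation $O(|z|^2)$, and hence variance $O(|z|^4)$. Therefore
$$|\delta_j|^2=\int_0^1|Df_j(u+sz)z|^2ds+O(|z|^4).$$
For each $s$, replace $q_i(u)q_j(u+z)$ by $(q_iq_j)(u+sz)$. The difference is $O(|z|)$, and it vanishes unless $|u|\le1/4$ or $|u+sz|\le1/4$. By (C.1) and the Lipschitz bound on $Df_j$, the replacement costs $O(h^2|z|^3+|z|^5)$. After a translation in $u$, what remains is a quadratic form in $z$.

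The kernel removes the linear and quadratic forms. Using (C.2) and $h^2\le\theta_n^{1/2}$, we get
$$\mathbb E\mathcal E=\Gamma(0)+O\big(\theta^2\theta_n^{1/2}+\theta\theta_n+\theta_n^2\big).\tag{C.4}$$

**The variance.** The statistic $\mathcal E$ is a U-statistic of order two. At base points $u$ and $u+z$, its kernel $\mathcal K$ satisfies
$$|\mathcal K|\le C\,\mathbf 1_{\{|u|\le1/4\}}\,|\kappa(z)|\,\big(\theta^2+\sigma(u)^2|z|^2+|z|^4\big).$$
The usual variance formula and (C.1)–(C.3) give
$$
\begin{aligned}
\operatorname{Var}\mathcal E&\le\frac Cn\,\mathbb E\big(\mathbb E[\mathcal K(X,X')\mid X]\big)^2+\frac C{n^2}\,\mathbb E\mathcal K^2\\
&\le\frac Cn\big(\theta^4+h^4\theta_n^2+\theta_n^4\big)+o(1)\theta^4+C\theta_n^4\\
&\le o(1)\theta^4+C\theta_n^4 .
\end{aligned}
$$
The last line uses $h^4/n\le h^8\le\theta_n^2$.

Under $H_0$, the mean and standard deviation of $\mathcal E$ are thus $O(\theta_n^2)$. For $\theta\ge C_3\theta_n$ with $C_3$ large, (C.4) shows that the mean is at least $c\theta^2$, while the standard deviation is at most $o(1)\theta^2+C\theta_n^2$. Choose $C_2$ and then $C_3$ large, and apply Chebyshev's inequality with error probability $\alpha/2$. ∎

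## Appendix D. Proof of Theorems 3 and 4

### D.1. Proof of Theorem 3

Part 1 follows from Corollary 5.2.

For part 2, let $\theta$ be the angle. Write the sample points in $B_1$ as $(U_i,Y_i)\in\Pi_1\times\Pi_1^\perp$. Then $|Y_i|\le\theta$, and the law of $U_i$ on the event $X_i\in B_1$ has density at most $C$.

Use $\tau$, $\ell$, $\psi$ and the cells of Appendix B. Let $a(i)$ be the lattice point nearest to $U_i/\ell$, and let $j_i$ be the number of base points in $Q_{a(i)}$. Let $P_i$ and $\Lambda_i$ be the polynomial and norm from Section A.2 that belong to $U_i$ among these $j_i$ points, in the coordinates $w_{a(i)}$. The function
$$g(u)=\sum_iY_i\,\psi(u/\ell-a(i))\,P_i(w_{a(i)}(u))$$
interpolates the data, and
$$\|D^lg\|\le C\theta\ell^{-l}\max_ij_i\Lambda_i\qquad(l=1,2).$$
Also $g(0)=0$ unless some $a(i)=0$, which has probability at most $C\tau$.

For $s>1$ and small $\tau$, a union bound and Lemma A.1 give
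$$\mathbb P\big(\max_ij_i\Lambda_i\ge s\big)\le C\ell^{-d}\sum_{j\ge2}(C\tau)^j(j/s)^d\le C\ell^{-d}s^{-d}.$$
Take $s=c'\ell^2/\theta$, with $c'$ small in terms of $d$ and $L$. The graph of $g$ is then a sheet, except with probability at most $C\tau+C_\tau n^3\theta^d$. This is at most $\alpha$ if first $\tau$ and then $c$ are chosen small. ∎

### D.2. Proof of Theorem 4

**Upper bound.** We reject when $\widehat L>L$, and verify the condition of Proposition 5.1. We may assume $\theta\ge n^{-3/(3d-k)}\ge h^{3/2}$.

Let $x\in\Sigma$ have tangent angle $\vartheta$, and let $r\le c_0\vartheta$ for a small constant $c_0$. For $y\in S_2\cap B_r(x)$, let $v$ be the projection of $y-x$ to $T_xS_2$. By (A.1),
$$|\operatorname{dist}(y,S_1)-\operatorname{dist}(v,T_xS_1)|\le3Lr^2.$$
By (A.2), it follows that $\operatorname{dist}(y,S_1)\le2\vartheta r$ on $S_2\cap B_r(x)$. It also follows that $\operatorname{dist}(y,S_1)\ge\vartheta r/5$ on $S_2\cap B_{r/8}(x+rv_0/2)$, a set of measure at least $cr^d$.

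*Case 1: some $x\in\Sigma$ has $\vartheta\ge M_1h$*, where $M_1$ is a large constant. Take $r=c_0\vartheta$, and define $\delta$ by $K(h+\delta)\delta=\vartheta r/5$. If $c_0$ is small in terms of $K$, then
$$2\vartheta r=10K(h+\delta)\delta\le\delta/2.$$
For large $M_1$ we get $\delta\ge h$ and $n|A_\delta|\ge c(c_0M_1)^d\ge K$.

*Case 2: all angles on $\Sigma$ lie in $[\theta,M_1h]$.* Take $r=c_0\theta$, and define $\delta$ by $K(h+\delta)\delta=\theta r/5$. Then $c\theta r/h\le\delta\le Ch$. As $\theta\ge h^{3/2}$, we have $2M_1hr\le\delta/2$ for large $n$.

The set $\Sigma$ contains at least $cr^{-k}$ points that are $2r$ apart, so $|A_\delta|\ge c\theta^{d-k}$. Hence
$$n|A_\delta|\min\{1,n\delta^d\}\ge cn^2\theta^{d-k}(\theta^2/h)^d=cn^3\theta^{3d-k}.$$
This is at least $K$ when $\theta\ge Cn^{-3/(3d-k)}$.

**Lower bound.** Let $d\in\{2,3\}$ and $u'=(u_1,\dots,u_{d-k})$. Apply Proposition B.1 with
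$$\Delta(u)=c_2\rho\,u_1e^{-|u'|^2/\rho^2},\qquad\omega(u)=e^{-|u'|^2/(2\rho^2)},\qquad\rho=c_3n^{-3/(3d-k)}.$$
We have $\|D^i\Delta\|\le Cc_2\rho^{2-i}\omega$ for $i\le2$. For small $c_2$, the assumptions on $\Delta$ therefore hold, and all three graphs are sheets.

Over $\{u'=0\}$ the functions $g_+$ and $g_-$ agree, and their gradients differ by a vector of length $2c_2\rho$. Their slopes are at most $1/10$, so the tangent angle there is at least $c_2\rho$. Thus $\Omega^1$ satisfies $H_1^k(c_2\rho)$.

Fix $\tau$ as in Section B.3. For small $c_3$ we have $\rho\le c_3h\le\ell/4$. The third term of (B.2) is $O(h^{4-d})=o(1)$. The last term is at most
$$C\ell^{-3d}\rho^{2d}\rho^{d-k}\le C_\tau c_3^{3d-k}.$$
Choosing $c_3$ small gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\alpha$, and we conclude as in Section B.3. ∎
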